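# Asymptotically Optimal Topology and Traffic Engineering with Small Optical Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Throughput bounds for reconfigurable datacenter networks usually assume an optical switch that reaches every rack. Griner and Avin asked how such bounds extend to many smaller switches. We study $n$ racks with $u$ uplinks each, wired once to $p$-port switches with reconfiguration time $R$. We optimize over all wirings, topology schedules and multi-hop traffic schedules. Traffic is divisible and known to the scheduler, and $n,u,p,1/R$ grow at arbitrary rates.

For every fixed $h$, the largest demand-aware network with worst-case throughput $1/h-o(1)$ has
$$\min\{p(up)^{h-1},\,(u/R)^h\}$$
racks, up to a polylogarithmic factor. For $h=2$ this needs $u\gg\sqrt{\log n/\log\log n}$, and we prove that this order of uplinks is necessary when $p\le n^{1-\Omega(1)}$. For demand-oblivious topologies and $h\ge2$, the corresponding size is $(u\min\{p,1/R\})^{h-1}$, with the same uplink condition at $h=3$. In particular, fast demand-aware switches with about $\sqrt n$ ports attain throughput $1/2$, the throughput of a round-robin switch with $n$ ports.

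## I. Introduction

Reconfigurable datacenter networks (RDCNs) use optical circuit switches to change their topology while they operate [2]–[4]. Two costs limit their throughput. Relaying traffic through other racks incurs a *bandwidth tax*, and changing a matching incurs a *latency tax*.

Griner and Avin [1] place both costs in a single measure, the worst-case *demand completion time* (DCT), whose reciprocal is the throughput. They use it to compare demand-aware, round-robin and composite systems. Their network has one switch with a port for every rack. They leave open the extension to multiple and smaller switches, and to more than two hops.

Small switches add a design decision that precedes both topology and traffic engineering: the *wiring* of racks to switches. One wiring must serve every future demand. If switches are small, most pairs of racks share few switches or none, so even a demand-aware network with instantaneous reconfiguration must relay.

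Classical designs give some baselines. When switching is fast, the wiring of Sirius [3] has DCT about $2$ for up to about $up$ racks. A Beneš arrangement [6], with racks as relays, has DCT $2h-1$ for $p^h$ racks. Valiant routing [5] has DCT $2h$ for about $(up)^h$ racks.

We determine the optimum. For polynomially growing parameters, away from integer boundaries and with the uplink condition above, the best demand-aware DCT tends to
$$\left\lceil\max\left\{\frac{\log (un)}{\log (up)},\ \frac{\log n}{\log (u/R)}\right\}\right\rceil .$$
The first term is imposed by the wiring and the second by the reconfiguration time. A single random wiring meets both limits, for all demands. Our contributions, all asymptotic and for a fixed number of hops, are as follows.

**The demand-aware DCT:** Theorem 2 locates the network size at which the DCT rises from $h$ to $h+1$, up to a factor $\log^4n$ and subject to the uplink condition at $h=2$. With $u\gg\log n$ and fast switches, the logarithmic factor disappears. For fast switches with $p\approx qn$ ports, Theorem 3 gives the limiting throughput $(1+q)/2$.

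**A threshold for the number of uplinks:** Counting paths does not always give the right answer. If $p\le n^{1-\Omega(1)}$ and $u\ll\sqrt{\log n/\log\log n}$, no wiring has throughput above $1/3+o(1)$, even if every pair of racks has polynomially many two-hop paths (Theorem 4).

**Comparison of designs:** Theorem 5 gives the corresponding sizes for demand-oblivious topologies. With fast switches and enough uplinks, demand-awareness multiplies the attainable network size by about $p$. When the wiring is the limiting resource, a composite system has no asymptotic advantage over a purely demand-aware one (Corollary 6).

Section II sets up the model. Sections III–V treat the three kinds of systems, and Section VI works out the polynomial case. Related work and open questions follow in Sections VII and VIII. The longer proofs are in the appendices.

## II. Model and Problem Definition

### A. Preliminaries

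A *line* of a matrix is a row or a column, and $\|Q\|$ is the sum of the entries of $Q$. We write $x_+=\max\{x,0\}$ and $1/0=\infty$. An event holds *w.h.p.* if its probability tends to one. We use the following standard facts [18], [19].

**Birkhoff–von Neumann (BvN) decomposition:** Every doubly stochastic matrix is a convex combination of permutation matrices. More generally, the nonnegative edge weightings of a bipartite multigraph, with integer upper bounds on the vertex sums and on any of the edges, form a polytope with integral vertices.

**Kőnig's theorem:** A bipartite multigraph of maximum degree $d$ decomposes into $d$ matchings.

**Bounded differences:** If $Y$ is a function of $j$ independent variables, each of which changes $Y$ by at most $1$, then $\Pr[Y\le \mathbb EY-t]\le e^{-2t^2/j}$.

### B. The Demand and the Network

There are $n$ racks. Each has $u$ transmit ports and $u$ receive ports, all of rate $1/u$. A *wiring* attaches each port to at most one spine switch. A switch takes at most $p$ transmit ports and at most $p$ receive ports, and the number of switches is unrestricted.

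A *link* is a transmit port together with a receive port on the same switch. Links are unidirectional. A path of $j$ *hops* is a sequence of $j$ links, each starting at the rack where the previous one ends. The network of [1] is the case $u=1$, $p=n$.

The demand is a doubly stochastic matrix $M$, whose diagonal needs no transmission. Lower bounds may also use matrices with line sums at most one, since each is dominated by a doubly stochastic matrix.

### C. Topology and Traffic Schedules

A *topology schedule* gives each switch its own sequence of matchings and hold times. Before each matching, that switch is idle for time $R\ge0$.

A *traffic schedule* sends divisible traffic over the active links. Racks may store traffic and forward it later, and paths may have any length. As in [1], our constructions move a bit at most one hop per time slot. Our lower bounds do not need this restriction.

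### D. The DCT and Throughput of a System

**Definition 1 (System DCT).** The DCTs of the demand-aware system, DA-SYS, and the demand-oblivious system, OB-SYS, are
$$\Delta_{da}=\inf_{\text{wiring}}\ \sup_M\ \inf_{\text{topology, traffic}}\mathrm{Time},\qquad
\Delta_{ob}=\inf_{\text{wiring, topology}}\ \sup_M\ \inf_{\text{traffic}}\mathrm{Time},$$
where Time is the moment at which all of $M$ has arrived. The throughput is $1/\Delta$.

These systems generalize the BvN and round-robin systems of [1]. In both, the traffic schedule may depend on $M$.

We regard $u,p,R$ as functions of $n\to\infty$. The hardware is *growing* if $u,p,1/R\to\infty$, however slowly; this includes $R=0$. Throughout,
$$u^*=\sqrt{\log n/\log\log n}.$$

## III. The Demand-Aware System: DA-SYS

Our lower bounds rest on the usual accounting of the bandwidth tax.

**Lemma 1 (Bandwidth tax).** Suppose that a schedule of length $T$ delivers a matrix $M$ with zero diagonal, and that an amount $X$ of traffic takes at most $h$ hops. Then $nT\ge(h+1)\|M\|-hX$.

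*Proof.* The racks can transmit at most $nT$ in total. They must transmit at least $X+(h+1)(\|M\|-X)$. ∎

### A. The system DCT of DA-SYS

**Theorem 2 (The system DCT of DA-SYS).** Fix an integer $h\ge1$, let the hardware be growing, and put
$$N_h=\min\{p(up)^{h-1},\ (u/R)^h\}.$$

- **(a)** If $n/N_h\to\infty$, then $\Delta_{da}\ge h+1-o(1)$.
- **(b)** If $n\log^4n\le N_h$, then $\Delta_{da}\le h+o(1)$. For $h=2$ we also assume $u/u^*\to\infty$.
- **(c)** If $u/\log n\to\infty$, then $\Delta_{da}\le h+o(1)$ already holds when $n=o(p(up)^{h-1})$ and $n\log n=o((u/R)^h)$.

*Proof of (a).* Fix a wiring, and let $\pi$ be a uniformly random cyclic permutation of the racks. Call a transmit port of $s$ *useful* if it begins a path of at most $h$ hops to $\pi(s)$. Such paths from one port reach at most $hp(up)^{h-1}$ racks. Hence, for some $\pi$, the fraction of useful ports is at most
$$\lambda=\frac{hp(up)^{h-1}}{n-1}.$$
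Each port sends at most $T/u$, so $X\le\lambda nT$. Lemma 1 gives
$$\Delta_{da}\ge\frac{h+1}{1+h\lambda}.\tag{1}$$

Next take the uniform demand, with off-diagonal entries $1/(n-1)$, and suppose $R>0$ and $T\le h+1$. Each switch uses at most $T/R$ matchings. Each rack therefore transmits to at most $d=(h+1)u/R$ racks, and $X\le nhd^h/(n-1)$. Lemma 1 gives $T\ge h+1-h^2d^h/(n-1)$.

If $n/N_h\to\infty$, the better of these two bounds tends to $h+1$. ∎

**Proof overview for (b) and (c):** The case $h=1$ follows from Theorem 3 below, using only $n$ ports of each switch. For $h\ge2$ we divide almost all ports into $h$ layers and wire each layer at random. Almost all traffic takes one hop in each layer. The argument, given in Appendix B, has four steps.

1. For a fixed demand, a variance bound shows that almost all traffic fits. Small entries use only links inside small blocks of each switch. Large entries may use whole switches, and there are few of them. Thus every port needs few links, and the latency tax vanishes.
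2. Moving one cable changes the maximum flow by at most the capacity of one port. When $u\gg\log n$, the resulting concentration allows a union bound over all extreme demands.
3. With fewer uplinks, that union bound fails. We first spread each demand over pairs of first-layer and last-layer blocks, and then take the union bound over the resulting block-level demands. The threshold $u^*$ arises here.
4. The undelivered traffic is small in total, but may be concentrated at a few racks. We disperse it over capacity that those racks left unused, and deliver it on a small auxiliary network.

### B. Large switches

The first step, from DCT $1$ to DCT $2$, can be described exactly.

**Theorem 3 (Switches of linear size).** For all hardware, $\Delta_{da}\ge 2(n-1)/(n-1+p)$. If the hardware is growing, $p/n\to q\in(0,1]$ and $nR/u\to0$, then
$$\Delta_{da}\to\frac2{1+q}.$$

The lower bound is (1) with $h=1$, and the construction is in Appendix C. The throughput $(1+q)/2$ interpolates linearly between a round-robin switch and an ideal demand-aware switch.

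### C. Few uplinks

The condition on $u$ in Theorem 2(b) has the right order. The next theorem holds for every $R\ge0$ and also for bounded $u$.

**Theorem 4 (The uplink threshold).** If $u=o(u^*)$ and $p\le n^{1-\Omega(1)}$, then
$$\Delta_{da}\ge3-o(1)\qquad\text{and}\qquad\Delta_{ob}\ge4-o(1).$$

**Proof overview:** Mark a sparse random set of ordered pairs of switches. For a source and a destination, there are at most $u^2$ choices of first and last switch. Below the threshold, there are enough rack pairs with all choices marked to support an almost saturated demand. Yet few racks connect a marked pair of switches, so few can act as two-hop relays. Appendix D gives the proof.

## IV. The Demand-Oblivious System: OB-SYS

An oblivious port cannot concentrate its time on the links that the demand needs. For fast switches, this costs a factor $p$ in network size.

**Theorem 5 (The system DCT of OB-SYS).** Fix $h\ge1$, let the hardware be growing, and put $N'_h=(u\min\{p,1/R\})^{h-1}$.

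- **(a)** If $n/N'_h\to\infty$, then $\Delta_{ob}\ge h+1-o(1)$.
- **(b)** If $n\log^4n\le N'_h$, then $\Delta_{ob}\le h+o(1)$. For $h=3$ we also assume $u/u^*\to\infty$.
- **(c)** If $u/\log n\to\infty$ and $n=o(N'_h)$, then $\Delta_{ob}\le h+o(1)$.

*Proof of (a).* Fix a topology schedule of length $T\le h+1$. Its link capacities are fixed and sum to at most $nT$. Each rack transmits to at most $d=(h+1)u\min\{p,1/R\}$ racks, so paths of at most $h$ hops with a given first link reach at most $hd^{h-1}$ racks. Averaging over cyclic permutations gives one with $X\le nThd^{h-1}/(n-1)=o(n)$. Apply Lemma 1. ∎

Parts (b) and (c) are vacuous for $h=1$. Appendix A treats $h=2$, and Appendix B treats $h\ge3$.

## V. The Composite System

The composite system of [1] combines demand-aware matchings, with reconfiguration time $R_b$, and faster round-robin matchings. Griner and Avin conjecture that it has higher throughput than either component.

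We allow any composite system that can run all DA-SYS schedules with delay $R_b$, together with any additional, faster reconfigurations on the same wiring. Its DCT satisfies
$$\Delta_{da}\big|_{R=0}\le\Delta_{comp}\le\Delta_{da}\big|_{R=R_b}.$$

**Corollary 6 (No gain when the wiring is the limit).** Let $h\ge2$. Assume the hypotheses of Theorem 2(b) or 2(c) with $R=R_b$, and assume $p(up)^{h-2}=o(n)$. Then $\Delta_{comp}$ and $\Delta_{da}$ both tend to $h$, even if the round-robin reconfigurations take no time.

*Proof.* The upper bound is Theorem 2(b) or 2(c). The lower bound is Theorem 2(a) with $h-1$ and $R=0$. ∎

## VI. A Case Study: Polynomially Growing Hardware

**Corollary 7 (System DCTs for polynomial parameters).** Let $p=n^{\alpha+o(1)}$, $u=n^{\beta+o(1)}$ and $1/R=n^{\gamma+o(1)}$, where $0<\alpha<1$, $\beta\ge0$, $\gamma>0$ and $u/u^*\to\infty$. If none of the three fractions below is an integer, then
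$$\Delta_{da}\to\left\lceil\max\left\{\frac{1+\beta}{\alpha+\beta},\frac1{\beta+\gamma}\right\}\right\rceil,
\qquad
\Delta_{ob}\to1+\left\lceil\frac1{\beta+\min\{\alpha,\gamma\}}\right\rceil.$$

*Proof.* Let $h$ be the claimed limit. The size threshold for $h$ exceeds $n$ by a power of $n$, and the threshold for $h-1$ falls short by a power of $n$. Apply Theorems 2 and 5. ∎

**An illustrative example:** The table lists limiting DCTs. The second row follows from Theorem 4, Theorem 2(b) with $h=3$, and Theorem 5(b) with $h=4$.

| $p$ | $u$ | $1/R$ | $\Delta_{da}$ | $\Delta_{ob}$ |
|---|---|---|---|---|
| $n^{0.6}$ | $\log n$ | $n$ | 2 | 3 |
| $n^{0.6}$ | $\log\log n$ | $n$ | 3 | 4 |
| $n^{0.4}$ | $\log n$ | $n^{0.4}$ | 3 | 4 |
| $n^{0.9}$ | $\log n$ | $n^{0.4}$ | 3 | 4 |
| $n^{0.3}$ | $n^{0.3}$ | $n$ | 3 | 3 |

The first two rows show that splitting the same rack bandwidth over more uplinks can raise the throughput by half. The next two show that extra ports can be worthless on a slow switch: $N_h$ stops growing at $p=u^{1/h}/R$. In the last row, demand-awareness gives no asymptotic gain.

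## VII. Related Work

**Demand-aware networks:** Our definition of the DCT follows Griner and Avin [1]. Addanki, Avin and Schmid [9] and Bentert, Avin and Schmid [10] bound the throughput when any regular topology of a given degree can be chosen. Liang et al. [11] schedule parallel switches with reconfiguration delay, and Lindermayr et al. [12] study indirect routing over sequences of matchings. In these models any matching of the racks is available, so there is no wiring to design.

**Demand-oblivious networks:** Amir et al. [7] determine the latency–throughput tradeoff of oblivious routing, and Baral et al. [20] approach it with universal schedules. Wilson et al. [8] show that one hop beyond the shortest-path length suffices for a randomized schedule, or for a fixed schedule and most permutations. They also prove a lower bound by averaging over permutations. Theorem 5(a) is the counterpart of that bound, and (1) applies the same idea to ports. The upper bounds in Theorem 5 use one wiring of small switches and one topology schedule for all demands.

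**Static networks:** Moore-type bounds on throughput appear in Singla et al. [14], and randomly wired fabrics are studied at scale in [16]. The closest topology to ours is the multipass random leaf-spine network of Cano et al. [15], which is built from packet switches. When $R=0$, DA-SYS behaves like a directed leaf-spine network. We know of no earlier matching worst-case bounds over all wirings, with or without reconfiguration time.

**Techniques:** Zuzic ⓡ Haeupler ⓡ Roeyskoe [17] route part of a fixed demand with exponentially small failure probability, and then take a union bound over demands. We use this strategy, but need a loss of $1+o(1)$ in place of a polylogarithmic one. Their lower bounds for small path systems are similar in spirit to Theorem 4. Our rounding of hold times is the quantization used by Towles and Dally [13]. Our auxiliary network combines the Sirius wiring [3] with Valiant routing [5].

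## VIII. Discussion

Two counting bounds govern demand-aware networks with small switches. A permutation demand exposes the limit of the wiring, and the uniform demand exposes the limit of the reconfiguration time. With enough uplinks, and away from the size thresholds, no other demand is asymptotically worse.

The results are asymptotic, and we make no numerical claims for present-day network sizes. The wirings for the main theorems are random, the scheduler knows the demand, and buffers are unlimited. Open questions include explicit wirings, the exact DCT inside the remaining transition windows, the optimum for a small fixed $u$, and the value of composite systems when the delay is the limiting resource.

## Appendix A. From Flows to Schedules

A *flow* assigns nonnegative amounts to paths. A *$(T_0,K)$-frame* gives every switch at most $K$ matchings, with total hold time at most $T_0$. It *supports* a flow if each link's load is at most its total hold time divided by $u$.

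**Lemma 8 (Pipelining).** Let $H$ and $T_0$ be bounded and let $KR\to0$. If a $(T_0,K)$-frame supports a flow that delivers $M$ on paths of at most $H$ hops, then $M$ can be completed in time $T_0+o(1)$. The topology schedule depends only on the frame and on $H,K,R$.

*Proof.* Split the flow into $J$ equal batches. Divide the hold times by $J$ and repeat the frame for $J+H-1$ synchronized rounds. Batch $i$ takes its $j$th hop in round $i+j-1$. In each round a link carries at most a $1/J$ fraction of its load. The total time is at most $(J+H-1)(T_0/J+KR)$. Let $J\to\infty$ with $JKR\to0$. ∎

**Lemma 9 (Rounding).** Let $\eta>0$. A nonnegative matrix with line sums at most $S$ and at most $d$ nonzero entries per line is dominated by $\eta/d$ times a sum of at most $Sd/\eta+d$ matchings.

*Proof.* Round each entry up to a multiple of $\eta/d$ and apply Kőnig's theorem. ∎

*Proof of Theorem 5(b),(c) for $h=2$.* Choose an integer $k\le\min\{p,n\}$ with $k\to\infty$, $kR\to0$ and $n=o(uk)$. Split the racks evenly into $g=\lceil n/k\rceil=o(u)$ groups. Join each ordered pair of groups, including a group with itself, by $\lfloor u/g\rfloor$ switches. Each switch runs a round-robin of $\lceil n/g\rceil\le k$ matchings.

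Every ordered pair of racks gets rate $(1-o(1))/n$. Routing through a uniformly random relay puts load at most $2/n$ on each pair. Apply Lemma 8. ∎

## Appendix B. Proofs of the Upper Bounds in Theorems 2 and 5

Fix $h\ge2$ for DA-SYS, or $h\ge3$ for OB-SYS, and a small constant $\eta>0$. Hidden constants may depend on $h$ and $\eta$.

We may assume $p\le n$, since the hypotheses survive lowering a larger $p$ to $n$. Passing to subsequences, we may also assume that either $u/\log n\to\infty$ (*many uplinks*) or $u=O(\log n)$ (*few uplinks*). With many uplinks, hypothesis (b) implies hypothesis (c).

### A. The wiring

Let $\xi\to0$ slowly, and set
$$w=\Big\lfloor\frac{(1-\sqrt\eta)u}{h}\Big\rfloor,\quad m_0=\Big\lceil\frac{2nw}p\Big\rceil,\quad P=\frac{nw}{m_0},\quad g=\max\Big\{1,\Big\lceil\frac{PR}\xi\Big\rceil\Big\},$$
$$m=gm_0,\qquad\kappa=nw/m,\qquad k=\lceil\kappa\rceil.$$
Then $p/4\le P\le p/2$ and $\kappa=\Theta(\min\{p,\xi/R\})$. Put $\rho_0=1$ for DA-SYS and $\rho_0=\kappa$ for OB-SYS. If $\xi$ decreases slowly enough, then $\kappa\to\infty$, $kR\to0$, and the hypotheses give:

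$$\text{many uplinks, DA-SYS:}\qquad \frac{(wP)^h}{nw}\to\infty,\qquad \frac{(w\kappa)^h}{n\log n}\to\infty;\tag2$$
$$\text{many uplinks, OB-SYS:}\qquad \frac{(w\kappa)^{h-1}}n\to\infty;\tag3$$
$$\text{few uplinks:}\qquad \frac{w^{h-2}\kappa^h}{n\rho_0\sqrt w\,\log n}=\Omega\big(\xi^h\sqrt{\log n}\big)\to\infty.\tag4$$

In each case $(w\kappa)^h\ge n$ for large $n$. With few uplinks this implies $\kappa\ge n^{1/h-o(1)}$.

Every rack gives $w$ transmit and $w$ receive ports to each of $h$ *layers*. A layer has $m$ *blocks*. Block $A$ takes $k_A\in\{k-1,k\}$ ports of each kind, where $\sum_Ak_A=nw$.

For DA-SYS with many uplinks, a switch consists of $g$ blocks, so it has at most $gk\le2P\le p$ ports of each kind. In the other cases each block is a switch. A link inside a block is *local*.

We use two coupled random assignments. In $\mathcal W^\circ$, each port independently chooses a uniform block of its layer. To obtain the actual wiring $\mathcal W$, treat each layer and kind of port separately. Remove a uniformly random set of excess ports from each overfull block, and assign the removed ports uniformly to the vacancies.

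By symmetry, $\mathcal W$ is uniform among assignments with the prescribed block sizes. The expected number of *moved* ports is at most $2hm(\sqrt\kappa+1)=o(nw)$. Hence w.h.p. only $o(nw)$ ports move.

Multiply all demands by $w$. A load of $1$ now requires hold time $u/w$. We call a flow in $\mathcal W$ *admissible* if its paths take one hop in each layer, in order, and:

- for DA-SYS, each port has load at most $1$ and uses at most $2k$ links;
- for OB-SYS, only local links are used, each with load at most $1/k$.

### B. A variance bound

View $\mathcal W^\circ$ as a chain of vertex sets $V_0,\dots,V_L$, which are alternately copies of the racks and the blocks of successive layers. The edges of *level* $j$, between $V_{j-1}$ and $V_j$, are ports.

The *full chain* has $L=2h$ and racks at both ends. The *inner chain* omits these two end sets, so it has $L=2h-2$ and blocks at both ends. The expected number of paths between two given end vertices is
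$$\Lambda=(w/m)^L\prod_{0<j<L}|V_j|.$$
This equals $(w\kappa)^h/n$ for the full chain and $w^{h-2}\kappa^h/n$ for the inner chain.

Let $Q\ge0$ be a matrix on $V_0\times V_L$ with line sums at most $nw/|V_0|$. Its *even flow* puts $Q[x,y]/\Lambda$ on every path from $x$ to $y$. Let $\mu=\min\{w,\kappa\}$.

**Lemma 10 (Path counts and loads).**

1. The number $Z$ of paths between two given vertices of the chain, at least two levels apart, satisfies $\operatorname{Var}Z\le(\mathbb EZ)^2(1/\mathbb EZ+2^L/\mu)$.
2. Fix a port of the chain and condition on its block, setting $\rho=1$. Alternatively, fix a transmit and a receive port of one layer, both in the chain, and condition on their choosing the same given block, setting $\rho=\kappa$. The load $Y$ of the even flow on this port or link satisfies
$$\mathbb E[\rho Y]\le1,\qquad \operatorname{Var}(\rho Y)\le\frac{\rho\max Q}{\Lambda}+\frac{2^L}\mu.$$

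*Proof.* Let $G_j$ be $m/w$ times the matrix of edge multiplicities at level $j$. These matrices are independent and have entries of mean one. Each multiplicity matrix is a sum of independent indicator vectors, one per port. Thus, as a vector, $G_j$ has covariance at most $(m/w)\mathrm{Id}$ in the positive semidefinite order. Its second-moment matrix is at most $\mathbf 1\mathbf 1^{\mathsf T}+(m/w)\mathrm{Id}$.

Let $E$ be a set of levels, and let $c\ge0$ be a function on vertex sequences $z$. Tensor products preserve this order on positive semidefinite matrices. Therefore
$$\operatorname{Var}\Big(\sum_zc(z)\prod_{j\in E}G_j[z_{j-1},z_j]\Big)\le\sum_{\emptyset\ne S\subseteq E}\Big(\frac mw\Big)^{|S|}\sum_\zeta c_S(\zeta)^2,\tag5$$
where $c_S$ is the marginal of $c$ on the coordinates incident to $S$. If $c$ has total mass at most one, the inner sum is at most $\max c_S$. We also use $m/w\le|V_j|/\mu$ for every $j$.

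For part 1, $Z/\mathbb EZ$ has the form in (5), with $c$ uniform on the coordinates between the two given vertices. The term $S=E$ equals $1/\mathbb EZ$. For any other $S$, choose a level in $E\setminus S$, and assign each level of $S$ to its endpoint nearer that level. These coordinates are distinct and uniform under $c$, so the term is at most $\mu^{-|S|}$.

For part 2, let $I$ be the one or two levels of the port or link, let $U_I$ be their endpoints, and let $E$ be the remaining levels. The set $E$ is nonempty, since a link occurs in a chain only when $L\ge4$. Put
$$\nu(z)=\frac{Q[z_0,z_L]}{nw\prod_{0<j<L}|V_j|}.$$
On any set of coordinates that omits $0$ or $L$, the marginal of $\nu$ is at most the uniform distribution.

The variable $\rho Y$ has the form in (5). Here $c(z)=\nu(z)\prod_{j\in U_I}|V_j|$ if $z$ passes through the vertices of the port or link, and $c(z)=0$ otherwise. Since $U_I$ omits an end, $c$ has mass at most one. This proves the bound on the mean.

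The term $S=E$ is at most $(m/w)^{|E|}\max c\le\rho\max Q/\Lambda$. For any other $S$, choose a level $j\in E\setminus S$, say to the right of $I$. Assign the levels of $S$ between $I$ and $j$ to their right endpoints, and all other levels of $S$ to their left endpoints. The assigned coordinates are distinct and lie outside $U_I$. Together with $U_I$, they omit $L$. The marginal of $c$ on them is thus at most uniform, and the term is at most $\mu^{-|S|}$. ∎

The lemma also applies to the full chain with switches in place of blocks, with $(m_0,P)$ in place of $(m,\kappa)$. In either full chain, the mean load of a port is the same linear function of $Q$. At the first or last level it is the corresponding line sum divided by $w$. At the other levels it is $\|Q\|/(nw)$.

### C. Serving all demands at once

For each case we define a polytope $\mathcal P$ of demands, a quantum $\tau$, and a maximum-flow program in $\mathcal W^\circ$. Every program requires that no demand entry is exceeded and that each port of the chain has load at most $1$.

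**Case 1 (many uplinks, DA-SYS):** By (2), choose $\tau$ with $w/\tau$ integral, $\tau/\log n\to\infty$ and $\tau=o((w\kappa)^h/n)$. A demand is a pair $Q=(Q^{\rm loc},Q^{\rm sw})$ of nonnegative matrices whose sum has line sums at most $w$, with $\max Q^{\rm loc}\le\tau$. The first matrix uses the full chain of blocks, and the second the full chain of switches. Their port loads are added, and $\|Q\|=\|Q^{\rm loc}\|+\|Q^{\rm sw}\|$.

**Case 2 (many uplinks, OB-SYS):** Let $\tau=w$. A demand has line sums at most $w$ and uses the full chain of blocks. Each link may carry at most $1/k$.

**Case 3 (few uplinks):** Use the inner chain. Put
$$\tau_0=\min\{\kappa,\ \Lambda/(\rho_0\sqrt w)\},\qquad\tau=\kappa/\lceil\kappa/\tau_0\rceil\in[\tau_0/2,\tau_0].$$
By (4), $\tau/\log n\to\infty$. A demand has line sums at most $\kappa$ and entries at most $\tau$. For OB-SYS we add two constraints. Each link of layers $2,\dots,h-1$ may carry at most $1/k$. Also, for each pair $(A,B)$, the $A$-to-$B$ flow through any port at the first or last level of the inner chain is at most $Q[A,B]/k$.

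**Lemma 11 (Uniform guarantee).** W.h.p., the optimum satisfies $\operatorname{val}(Q)\ge\|Q\|-o(nw)$ simultaneously for all $Q\in\mathcal P$.

*Proof.* Fix $Q$. Its even flow has expected value $\|Q\|$; in Case 1 we add the two even flows. Removing the excess from each violated constraint in turn makes the flow feasible. We bound the expected excesses using Lemma 10 and
$$\mathbb E(Y-a)_+\le\sqrt{\operatorname{Var}Y}+(\mathbb EY-a)_+.$$

- A demand constraint has expected excess $o(1)$ times its entry, because $\Lambda,\mu\to\infty$.
- A port has mean load at most $1$ and standard deviation $o(1)$, because $\max Q=o(\Lambda)$. In Case 1 this holds for each of the two chains by (2), and the two means sum to at most $1$.
- For OB-SYS we have $\kappa\max Q=o(\Lambda)$. Since $k\sim\kappa$, a link has conditional expected excess $o(1/\kappa)$. A layer has $nw\kappa$ links in expectation.
- For the last constraint of Case 3, condition on a first-level port choosing $A$. The number of paths from its rack to $B$ has mean $\Lambda/\kappa\to\infty$. The expected excess is therefore $o(1)Q[A,B]/\kappa$, and $\kappa$ ports choose $A$ in expectation. The last level is symmetric.

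Thus $\mathbb E\operatorname{val}(Q)\ge\|Q\|-o(nw)$, uniformly in $Q$.

Changing the block of one port changes $\operatorname{val}(Q)$ by at most $1$, since we may discard the flow through that port. A downward deviation of $\varepsilon nw$ therefore has probability at most $e^{-\varepsilon^2nw/h}$.

Every vertex of $\mathcal P$ has entries that are multiples of $\tau$ and sum to at most $nw$. Hence $\mathcal P$ has at most
$$(2|V_0|^2+1)^{nw/\tau}=e^{o(nw)}$$
vertices. A union bound, with $\varepsilon\to0$ slowly, proves the claim at all of them. All constraints are jointly linear in the flow and in $Q$, so convex combinations extend the claim to $\mathcal P$. ∎

Case 3 needs one more lemma, to pass from racks to blocks. Call the layer-1 transmit ports *entry ports*, and the layer-$h$ receive ports *exit ports*. Suppose $\tau<\kappa$, and put
$$\delta=\frac{k}{\lfloor\tau\rfloor m}=O\Big(\frac{\kappa\rho_0\sqrt w}{(w\kappa)^{h-1}}\Big).$$
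For DA-SYS with $h=2$ and OB-SYS with $h=3$, we have $\delta=O(w^{-1/2})$ and $u/u^*\to\infty$. For larger $h$, we have $\delta=O(1/\kappa)=n^{-\Omega(1)}$. In all cases,
$$\delta\to0,\qquad w^2\log(1/\delta)/\log n\to\infty.\tag6$$

Fix $\varepsilon>0$ and let $r=\lceil\varepsilon w\rceil$. Let $F$ be a set of pairs $(A,B)$, with $A$ a block of layer 1 and $B$ a block of layer $h$. We say that $F$ *obstructs* $(s,t)$ if there are $r$ entry ports of $s$ and $r$ exit ports of $t$ such that all $r^2$ pairs of their blocks lie in $F$.

**Lemma 12 (Few obstructed pairs).** W.h.p., the following holds in $\mathcal W^\circ$ for every permutation $\pi$ and every $F$ with $|F|\le nw/\lfloor\tau\rfloor$ and at most $\delta m$ pairs for each $B$. At most $2\varepsilon n$ of the pairs $(s,\pi(s))$ are obstructed.

*Proof.* Fix $F$. For a set $I$ of $r$ entry ports of $s$, let $\Gamma(I)$ be the set of blocks $B$ that $F$ pairs with the block of every port in $I$. Then $\mathbb E|\Gamma(I)|\le\delta^rm$.

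Call $s$ *exceptional* if $|\Gamma(I)|>\delta^{r/2}m$ for some $I$. This has probability at most $2^w\delta^{r/2}\le e^{-w}$, independently for different $s$. The probability of at least $\varepsilon n$ exceptional racks is at most $2^ne^{-\varepsilon nw}$.

Now condition on the entry ports. If $s$ is not exceptional, then by (6) the pair $(s,t)$ is obstructed with probability at most
$$4^w\delta^{r^2/2}\le e^{-w}/n.$$
These events are independent for distinct $t$. There are at most $2^nn^{\lceil\varepsilon n\rceil}$ ways to choose $\lceil\varepsilon n\rceil$ non-exceptional sources and distinct destinations for them. The probability that some such choice is entirely obstructed is at most $2^ne^{-\varepsilon nw}$.

Finally, there are at most $(m^2+1)^{nw/\lfloor\tau\rfloor}=e^{o(nw)}$ sets $F$, and $w\to\infty$. ∎

**Lemma 13 (Almost complete flows).** W.h.p., for every doubly stochastic $M$, the wiring $\mathcal W$ has an admissible flow that exceeds no entry of $wM$ and has value $(1-o(1))nw$, uniformly in $M$.

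*Proof.* In each case we construct a flow in $\mathcal W^\circ$ and discard the flow through moved ports. This costs $o(nw)$ and gives a flow in $\mathcal W$. Case 2 is then immediate from Lemma 11.

In Case 1, put the entries of $wM$ that are at most $1$ into $Q^{\rm loc}$, and the others into $Q^{\rm sw}$. The flow for $Q^{\rm loc}$ uses at most $k$ links per port.

The matrix $Q^{\rm sw}$ has at most $nw$ nonzero entries. Prescribing the delivered amounts and the port loads of its flow imposes at most $(2h+1)nw$ linear equations. A basic nonnegative solution therefore uses at most that many paths. At most $2h(2h+1)nw/k=o(nw)$ ports lie on more than $k$ of these paths. Discarding the flow through those ports leaves an admissible flow.

In Case 3 all links are local, so by BvN it suffices to treat a permutation $\pi$. For each $s$, choose a matching between the unmoved entry ports of $s$ and the unmoved exit ports of $\pi(s)$. Let $Q'[A,B]$ count the matched pairs with blocks $(A,B)$. The line sums of $Q'$ are at most $k$.

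If $\tau=\kappa$, take maximum matchings, so that $\|Q'\|=(1-o(1))nw$. Otherwise take a maximal family of matchings subject to $\max Q'\le\lfloor\tau\rfloor$, and let $F$ be the set of entries that attain this cap. Lemma 12 applies to $F$. By maximality, every unmatched unmoved entry port of $s$ and every unmatched unmoved exit port of $\pi(s)$ have their block pair in $F$. So if $(s,\pi(s))$ is not obstructed, one of the two sides has fewer than $r$ such ports. It follows that $\|Q'\|\ge(1-3\varepsilon-o(1))nw$, and we let $\varepsilon\to0$ slowly.

Apply Lemma 11 to $Q=(\kappa/k)Q'\in\mathcal P$. Give each matched pair with blocks $(A,B)$ a $1/Q'[A,B]$ share of the $A$-to-$B$ flow. Each entry or exit port then carries at most $1$. For OB-SYS, the last constraint of Case 3 bounds the link loads in layers $1$ and $h$ by $1/k$. ∎

### D. Dispersing the remaining traffic

**Lemma 14 (Expansion).** There is a constant $c=c(\eta)>0$ for which the following holds w.h.p. in $\mathcal W$. Let $X$ be any set of $x\le cn$ racks, and let $\mathcal B$ be any set of layer-1 blocks with $\sum_{A\in\mathcal B}k_A\le2wx/\eta^2$. Then at most $\eta wx/2$ entry ports of $X$ lie in $\mathcal B$. The same holds for exit ports and layer $h$.

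*Proof.* The set $\mathcal B$ has at most $y=2wx/(\eta^2(k-1))$ blocks. For small $c$ we have $y\le m$ and $m/y\le n/x$. Thus there are at most $(en/x)^{x+y}=(en/x)^{o(wx)}$ choices of $(X,\mathcal B)$.

Any $j$ given entry ports all lie in $\mathcal B$ with probability at most $(2x/(\eta^2n))^j$. For small $c$, a given choice therefore fails with probability at most
$$2^{wx}\Big(\frac{2x}{\eta^2n}\Big)^{\eta wx/2}\le\Big(\frac x{en}\Big)^{\eta wx/4}.$$
The total failure probability is at most $\sum_{x\ge1}e^{-\eta wx/8}=o(1)$. ∎

Fix a wiring that satisfies Lemmas 13 and 14. Given $M$, let $f$ be the flow of Lemma 13, and let $r_s$ be the undelivered demand of source $s$. Put $d_s=(r_s-\eta w)_+$. Since $\sum_sr_s=o(nw)$, only $o(n)$ racks have $d_s>0$.

For a local link $(a,b)$ in a layer-1 block $A$, define its *spare capacity* by
$$\sigma(a,b)=\begin{cases}(1-f(a))/k_A&\text{for DA-SYS},\\ 1/k_A-f(a,b)&\text{for OB-SYS},\end{cases}$$
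where $f(a)$ and $f(a,b)$ are port and link loads. In both cases $0\le\sigma\le1/k_A$, and the spare capacities leaving $s$ sum to $r_s$.

We claim that all racks $s$ can simultaneously send $d_s$ over these capacities, with each receive port taking at most $\eta$. By max-flow min-cut, it suffices to show
$$\sigma(X,Y^c)+\eta|Y|\ge\sum_{s\in X}d_s\tag7$$
for every set $X$ of racks with $d_s>0$ and every set $Y$ of layer-1 receive ports.

This is clear if $\eta|Y|\ge w|X|$. Otherwise let $\mathcal B$ be the set of blocks $A$ with more than $\eta k_A/2$ receive ports in $Y$. Their total size is at most $2|Y|/\eta\le2w|X|/\eta^2$. By Lemma 14, the entry ports of $X$ inside $\mathcal B$ contribute at most $\eta w|X|/2$ to $\sigma(X,Y)$. Every other entry port of $X$ contributes at most $\eta/2$. Hence $\sigma(X,Y)\le\eta w|X|$, which gives (7).

Each source forwards $d_s$ in this way, taking it proportionally from its undelivered entries. Symmetrically, we use spare capacity in layer $h$ to choose last relays for the destinations. The first and last relays are chosen independently, and a rack is its own relay for the traffic that it keeps.

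Each rack keeps at most $\eta w$ and receives at most $\eta w$. The demand that remains between relays therefore has line sums at most $2\eta w$, or $2\eta$ in the original units.

### E. The auxiliary network and the final schedule

Each rack has at least $\sqrt\eta\,u$ unused ports of each kind. Choose $\ell$ with $n\le2^\ell<2n$. Distribute the labels $\{0,1\}^\ell$ so that each rack gets one or two, and place each rack's remaining demand at one of its labels.

Split the $\ell$ bits evenly into $H=h+1$ fields. Give every label $w_0$ ports of each kind per field, where $w_0$ is the largest power of two not exceeding $\sqrt\eta\,u/(2H)$. Let $k_0$ be the largest power of two not exceeding $k$.

The labels that agree outside a given field form a class of size $b\le2(2n)^{1/H}$. Since $(w\kappa)^h\ge n$, we have $b\le w_0k_0$ for large $n$. Divide the class into groups of size $\min\{b,k_0\}$. The number $G$ of groups divides $w_0$. Join each ordered pair of groups by $w_0/G$ round-robin switches. Every ordered pair of labels in the class then gets rate $w_0/(ub)$, using at most $k$ matchings per switch.

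Route the remaining demand through a uniformly random label, correcting the fields in order in both halves of the route. Just before a given field is corrected in the first half, each label holds an average of source loads, hence at most $2\eta$. It splits this amount evenly over its class. Reversing time gives the same bound for the second half.

Each pair in a class thus carries at most $4\eta/b$. A total hold time of $4\eta u/w_0\le16H\sqrt\eta$ suffices, and this is at most $1$ for small $\eta$.

All of $M$ is now routed on paths of at most $2H+2$ hops. It remains to give frames for the main layers.

- For DA-SYS, each port has load at most $1+\eta$ and uses at most $3k$ links. Lemma 9, applied to each switch, gives a $((1+2\eta)u/w,\ O(k))$-frame.
- For OB-SYS, each link of block $A$ has load at most $1/k_A$. The block runs its $k_A$ cyclic shifts, each for time $u/(wk_A)$. This frame and the auxiliary frame are independent of $M$.

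Since $kR\to0$, Lemma 8 gives, for both systems,
$$\limsup\Delta\le\frac{h(1+2\eta)}{1-\sqrt\eta}.$$
Letting $\eta\to0$ completes the proofs. ∎

## Appendix C. Proof of the Upper Bound in Theorem 3

Fix a rational $q'\in(0,q)$ and a large integer $G$ such that $q'G$ is an integer. Split the racks evenly into $G$ groups. A *type* is a pair $(A,B)$ of rack sets, each a union of $q'G$ groups. Let $C$ be the number of types.

For each type, install $j=\lfloor u/(q'C)\rfloor$ parallel switches from $A$ to $B$. This respects the bounds $u$ and $p$ for large $n$. Each type offers its racks rate $(1-o(1))/(q'C)$.

Consider a permutation $\pi$. In type $(A,B)$, connect every $s\in A\cap\pi^{-1}(B)$ to $\pi(s)$ all the time. Over all types, this gives each source direct rate $q'-o(1)$. Let
$$A'=A\setminus\pi^{-1}(B),\qquad B'=B\setminus\pi(A),\qquad Z=\max\{|A'|,|B'|\}.$$
Connect each pair in $A'\times B'$ for a $1/Z$ fraction of the time.

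Call $(s,x)$ *regular* if $s$ and $\pi^{-1}(x)$ lie in different groups, and so do $\pi(s)$ and $x$. For a uniformly random type, a regular pair lies in $A'\times B'$ with probability at least $(q'(1-q'))^2$.

This event fixes the membership of two groups in $A$ and of two groups in $B$. Conditioned on it, all but $O(n/G)$ racks belong to $A'$ with probability $q'(1-q')+O(1/G)$. Moreover, $|A'|-|B'|=|A|-|B|=o(n)$. Hence the conditional mean of $Z$ is at most $(q'(1-q')+O(1/G))n$.

By Jensen's inequality, each regular pair gets an additional rate of at least $(1-q'-O(1/G))/n$ for large $n$. The hidden constants depend only on $q'$.

For each $s$, all but $O(n/G)$ racks $x$ make both $(s,x)$ and $(x,\pi(s))$ regular. Each ordered pair occurs at most twice among the hops of the paths $s\to x\to\pi(s)$. So all sources simultaneously obtain rate
$$\theta=q'+\frac{1-q'}2-O(1/G).$$

By BvN, every $M$ is served at rate $\theta$, with one matrix of time shares per type whose line sums are at most one. Apply Lemma 9 to each of these matrices with $d=n+u$. Deal the resulting matchings evenly to the $j$ parallel switches, and hold each for time $j\eta/(d\theta)$.

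This is a $((1+2\eta)/\theta,\ K)$-frame, where $K=O(1+n/u)$ for fixed $q',G,\eta$. Since $KR\to0$, Lemma 8 applies. Finally let $\eta\to0$, $G\to\infty$ and $q'\to q$. ∎

## Appendix D. Proof of Theorem 4

Fix a wiring and $\varepsilon\in(0,1)$. Let $\mathrm{Out}(s)$ and $\mathrm{In}(s)$ be the sets of switches attached to the transmit and receive ports of $s$. Pad each set to size $u$ with private dummy switches.

Mark every ordered pair of switches independently with probability $\delta=\varepsilon/u^2$. Call $(s,t)$, with $s\ne t$, *trapped* if all of $\mathrm{Out}(s)\times\mathrm{In}(t)$ is marked.

**A nearly saturated demand:** Let $Z_s$ and $Z'_t$ count the trapped pairs in row $s$ and column $t$. Since $u=o(u^*)$, we have $u^2\log(1/\delta)=o(\log n)$. The common mean of these counts is therefore
$$\zeta=(n-1)\delta^{u^2}=n^{1-o(1)}.$$

For a fixed $s$, the events for $t$ and $t'$ are independent unless $\mathrm{In}(t)$ meets $\mathrm{In}(t')$. For each $t$, this happens for at most $up$ racks $t'$. Hence $\operatorname{Var}Z_s\le\zeta up$, and likewise for $Z'_t$. Our assumptions give $up/\zeta\to0$.

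Define $M[s,t]=1/\max\{\zeta,Z_s,Z'_t\}$ on trapped pairs, and $M[s,t]=0$ elsewhere. The line sums of $M$ are at most one, and
$$\|M\|\ge\sum_s\frac{Z_s}\zeta-\sum_s\Big(\frac{Z_s}\zeta-1\Big)_+-\sum_t\Big(\frac{Z'_t}\zeta-1\Big)_+.$$
Therefore $\mathbb E[n-\|M\|]\le2n\sqrt{up/\zeta}=o(n)$.

**One hop:** Each rack has links to at most $up$ racks, and the entries of $M$ are at most $1/\zeta$. So only $o(n)$ traffic can travel in one hop.

**Two hops:** Flag a rack $x$ if $\mathrm{In}(x)\times\mathrm{Out}(x)$ contains a marked pair. This has probability at most $u^2\delta=\varepsilon$. The relay on any two-hop path of a trapped pair is flagged.

There is a marking for which $n-\|M\|$ plus the number of flagged racks is at most $(\varepsilon+o(1))n$. In any schedule of length $T\le3$, each rack relays at most $T$. Thus at most $(3\varepsilon+o(1))n$ traffic takes one or two hops. Lemma 1 with $h=2$ gives $T\ge3-O(\varepsilon)-o(1)$.

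**Three hops for OB-SYS:** Fix a topology schedule of length $T\le4$ before choosing the marking. Flag a link from $x$ to $y$ if $\mathrm{In}(x)\times\mathrm{Out}(y)$ contains a marked pair. The middle link of any three-hop path of a trapped pair is flagged. Since the link capacities are fixed, the flagged links have expected total capacity at most $\varepsilon nT$.

Hence there is a marking for which $n-\|M\|$, the number of flagged racks and the flagged capacity sum to at most $(5\varepsilon+o(1))n$. Only $(O(\varepsilon)+o(1))n$ traffic then takes at most three hops. Lemma 1 with $h=3$ gives $T\ge4-O(\varepsilon)-o(1)$.

Letting $\varepsilon\to0$ proves both bounds. ∎
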